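# A short proof of the superlinear convergence theorem for a variable metric method with linear inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani, Birgin, Martínez and Yuan proved that a variable metric method with nonmonotone line search for linearly constrained minimization eventually takes unit steps, identifies the active constraints and converges superlinearly. A short, self-contained proof of their theorem is given here. We assume that the objective is twice continuously differentiable, that the subproblems are solved exactly, and that their matrices are bounded, uniformly positive definite and satisfy a projected Dennis–Moré condition. We also assume that some limit point is stationary, with strict complementarity and a positive definite reduced Hessian. The proof analyzes a single iteration near that point and obtains convergence of the whole sequence last. It needs no global convergence theory, no multipliers for the subproblems and no linear independence of the active constraints.

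**Key words:** Linear constraints, variable metric methods, superlinear convergence, active constraint identification.

**AMS Subject Classification:** 65K05, 90C30, 90C53.

## 1 Introduction

The problem studied in this paper is

$$\text{Minimize } f(x) \text{ subject to } x\in\Omega=\{x\in\mathbb R^n \mid Ax\le b\}, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ and $f$ is continuously differentiable on an open set containing $\Omega$.

The Inexact Variable Metric (IVM) method of Birgin, Martínez and Raydan [2] combines strictly convex quadratic subproblems with the nonmonotone line search of [10]. Its local behavior on (1) was analyzed by Andreani, Birgin, Martínez and Yuan [1]. Their main convergence result, Theorem 3.2, assumes exact subproblems, a Dennis–Moré condition and a nondegenerate limit point with positive definite reduced Hessian. It asserts that the steplength is eventually one, that the iterates eventually lie on the optimal face, and that they converge superlinearly.

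The proof in [1] first establishes convergence of the whole sequence, using the global convergence theorem and a lemma of [2]. With two more lemmas of [2], it proves that the multipliers of the subproblems converge. It then shows, by contradiction, that the normalized directions become tangent to the optimal face, and deduces that unit steps are accepted. Finally, it rewrites the iteration as a quasi-Newton method for a reduced nonlinear system and applies the theorem of Dennis and Moré [6].

Related results are known in other settings. Bonnans [3], Fernández, Izmailov and Solodov [9] and Sarabi [15] obtain superlinear rates for full-step methods whose convergence is assumed. Lee, Sun and Saunders [13] include a line search, for strongly convex functions and under the unprojected Dennis–Moré condition. Nonconvex composite problems are treated by Kanzow and Lechner [11]. Recently, Zhou and Dai [16] proved a counterpart of the theorem of [1] for separable polyhedral terms, again by way of global convergence, convergence of the whole sequence and identification. Lee and Wright [12] handle degenerate convex problems with a different line search.

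In this paper the order of the argument is reversed. We estimate the error at the *trial point* $x_k+d_k$ whenever $k$ is large and $x_k$ is close to the limit point, without knowing that the sequence converges. This estimate implies that the unit step is accepted. Therefore, from some index on, an iterate that is the closest so far to the limit point is followed by a closer one, and the theorem follows. The global theory, the multipliers of the subproblems, the tangency lemma and the reduced system all disappear. The only tools are the optimality condition for minimization over a convex set and a first-order expansion of the gradient.

The local ideas have precedents, and the contribution is their arrangement into a short, complete proof. Our identification argument is an elementary form of the principle behind the results of Burke and Moré [4, 5] and Robinson's reduction lemma (see [7, Lemma 2E.4]). Comparing the optimality conditions of the subproblem and of the problem is standard (see [3, 9, 13]). That the Armijo test accepts superlinearly convergent directions of sufficient descent is shown by Facchinei [8] for unconstrained problems; see also Pang and Qi [14]. The capture of a sequence by a local contraction is familiar from Newton's method. No result of these works is invoked in the proofs.

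Section 2 recalls the method. Section 3 contains the proof, followed by the quadratic rate for exact Lipschitz Hessians. Conclusions are drawn in Section 4.

**Notation.**

$\|\cdot\|$ is the Euclidean norm and the matrix norm that it induces.

$g(x)=\nabla f(x)$ and $g_k=g(x_k)$.

$\mathcal N(B)$ is the null-space of the matrix $B$.

$N_\Omega(z)=\{v\mid v^T(y-z)\le 0\ \ \forall\, y\in\Omega\}$ is the normal cone to $\Omega$ at $z\in\Omega$. The point $z$ is *stationary* if $-g(z)\in N_\Omega(z)$.

## 2 The variable metric method

Fix $L>0$, and let $\mathcal G$ consist of the symmetric positive definite $n\times n$ matrices $G$ with $\|G\|\le L$ and $\|G^{-1}\|\le L$. Thus $v^TGv\ge\|v\|^2/L$ for all $G\in\mathcal G$ and $v\in\mathbb R^n$.

**Algorithm 2.1: IVM method [1, 2]**

The data are $x_0\in\Omega$, $\eta\in(0,1)$, $\gamma\in(0,\frac12)$, $0<\sigma_1<\sigma_2<1$ and an integer $M\ge1$. Iteration $k$ starts from $x_k\in\Omega$ and a matrix $G_k\in\mathcal G$.

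**Step 1.** *Direction*

Let $\bar d_k$ denote the solution of

$$\text{Minimize } Q_k(d)=\tfrac12 d^TG_kd+g_k^Td \ \text{ subject to } \ x_k+d\in\Omega. \tag{2}$$

Find a feasible point $d_k$ of (2) with $Q_k(d_k)\le\eta\, Q_k(\bar d_k)$. Stop if $d_k=0$.

**Step 2.** *Line search*

Let $f_{\max}$ be the largest value of $f$ at the latest $\min\{k+1,M\}$ iterates, including $x_k$. Starting with $\alpha=1$, replace $\alpha$ by a number in $[\sigma_1\alpha,\sigma_2\alpha]$ until

$$f(x_k+\alpha d_k)\le f_{\max}+\gamma\alpha\, g_k^Td_k. \tag{3}$$

Set $\alpha_k=\alpha$ and $x_{k+1}=x_k+\alpha_kd_k$.

**Remark.** All we shall use about Step 2 is that $\alpha=1$ is tried first and that $f_{\max}\ge f(x_k)$.

## 3 Local convergence

Throughout this section $\{x_k\}$ is an infinite sequence generated by Algorithm 2.1. In particular, $d_k\neq0$ for all $k$.

**Assumption A1** *(Stationary limit point)*

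The sequence has a limit point $x_*$ that is stationary.

We write $g_*=g(x_*)$. Let $\bar Ax\le\bar b$ be the constraints that are active at $x_*$, and let $P$ be the orthogonal projector onto $\mathcal N(\bar A)$. If no constraint is active, $P=I$.

**Assumption A2** *(Strict complementarity)*

There is a vector $\lambda$ with positive components such that $g_*+\bar A^T\lambda=0$.

**Assumption A3** *(Smoothness)*

The function $f$ is twice continuously differentiable. We write $H=\nabla^2f(x_*)$.

**Assumption A4** *(Projected Dennis–Moré condition)*

$$\lim_{k\to\infty}\frac{\|P[G_k-\nabla^2f(x_k)]d_k\|}{\|d_k\|}=0.$$

**Assumption A5** *(Positive definite reduced Hessian)*

There is $\mu>0$ such that $v^THv\ge\mu\|v\|^2$ for all $v\in\mathcal N(\bar A)$.

**Assumption A6** *(Exact subproblems)*

$d_k=\bar d_k$ for all $k$.

These assumptions follow from the hypotheses L1–L7 of Theorem 3.2 of [1]. Indeed, A1, …, A6 correspond to L1, L2, L4, L5, L6 and L7, in this order. In [1] the conditions L5 and L6 are written with a matrix $Z$ whose columns are a basis of $\mathcal N(\bar A)$. They give A4 and A5 because $P=Z(Z^TZ)^{-1}Z^T$. We have dropped the linear independence of the active constraints (L3), the isolation of $x_*$ (part of L1), the Lipschitz condition on the Hessian (part of L4) and the boundedness of the level sets.

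Define the errors at the current point and at the trial point by

$$e_k=x_k-x_*,\qquad p_k=x_k+d_k-x_*=e_k+d_k.$$

**Lemma 3.1.** *Under Assumptions A1 and A6, for all $k$ we have $e_k\ne0$ and*

$$g_k^Td_k\le-\|d_k\|^2/L, \tag{4}$$

$$(g_k-g_*+G_kd_k)^Tp_k\le0, \tag{5}$$

$$\|p_k\|\le L\,(L\|e_k\|+\|g_k-g_*\|). \tag{6}$$

*Proof.* Since $d_k$ solves (2),

$$(g_k+G_kd_k)^T(y-x_k-d_k)\ge0\quad\forall\, y\in\Omega. \tag{7}$$

The choice $y=x_k$ gives (4). The choice $y=x_*$ gives $(g_k+G_kd_k)^Tp_k\le0$, while $g_*^Tp_k\ge0$ because $x_*$ is stationary. This proves (5). Substituting $d_k=p_k-e_k$ in (5), we get

$$\|p_k\|^2/L\le p_k^TG_kp_k\le(G_ke_k-g_k+g_*)^Tp_k,$$

and (6) follows. If $e_k$ were zero, (6) would give $p_k=0$ and hence $d_k=0$, which is excluded. □

In the next two lemmas, $K$ is any infinite set of indices such that $\lim_{k\in K}x_k=x_*$. Limits and the symbols $O$ and $o$ refer to $k\to\infty$ in $K$. We shall use the expansion

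$$g(x)=g_*+H(x-x_*)+o(\|x-x_*\|)\quad\text{as } x\to x_*. \tag{8}$$

**Lemma 3.2.** *Under Assumptions A1–A6, we have $g_*^Tp_k=0$ and $\bar Ap_k=0$ for all large $k\in K$. Moreover, $\|p_k\|=o(\|e_k\|)$.*

*Proof.* By (6) and (8), $p_k$ and $d_k$ are $O(\|e_k\|)$. So $g_k+G_kd_k\to g_*$, and (7) says that

$$-(g_k+G_kd_k)\in N_\Omega(x_k+d_k).$$

The cone $N_\Omega(z)$ is closed and depends only on which constraints are active at $z$. Thus there are finitely many such cones, and those that do not contain $-g_*$ lie at a positive distance from it. Therefore $-g_*\in N_\Omega(x_k+d_k)$ for all large $k\in K$. Taking $y=x_*$ in the definition of this cone gives $g_*^Tp_k\le0$. Since $x_*$ is stationary, $g_*^Tp_k=0$.

By A2, this means that $\lambda^T\bar Ap_k=0$. But $\lambda>0$, and $\bar Ap_k\le0$ by feasibility. Hence $\bar Ap_k=0$.

Now A5 applies to $p_k$. Using (5) in the second inequality, we obtain

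$$\mu\|p_k\|^2\le p_k^T(He_k+Hd_k)\le p_k^T(He_k-g_k+g_*)+p_k^T(H-G_k)d_k. \tag{9}$$

Since $p_k=Pp_k$, it follows that

$$\mu\|p_k\|\le\|g_k-g_*-He_k\|+\|P(G_k-H)d_k\|. \tag{10}$$

The first term on the right is $o(\|e_k\|)$ by (8). So is the second, by A4, because $\nabla^2f(x_k)\to H$ and $d_k=O(\|e_k\|)$. □

**Lemma 3.3.** *Under Assumptions A1–A6, we have $\alpha_k=1$ for all large $k\in K$.*

*Proof.* By Lemma 3.2, $\|d_k\|/\|e_k\|\to1$ and, for large $k\in K$,

$$g_*^Td_k=g_*^Tp_k-g_*^Te_k=-g_*^Te_k\le0.$$

Since $x_k+td_k-x_*=(1-t)e_k+tp_k$, two applications of (8) give, uniformly in $t\in[0,1]$,

$$g(x_k+td_k)=g_*+(1-t)He_k+o(\|e_k\|)=(1-t)g_k+tg_*+o(\|d_k\|).$$

Multiplying by $d_k^T$ and integrating over $[0,1]$, we obtain

$$f(x_k+d_k)-f(x_k)=\tfrac12(g_k+g_*)^Td_k+o(\|d_k\|^2)\le\tfrac12g_k^Td_k+o(\|d_k\|^2).$$

Then, by (4) and $\gamma<\frac12$,

$$f(x_k+d_k)-f(x_k)-\gamma g_k^Td_k\le-(\tfrac12-\gamma)\|d_k\|^2/L+o(\|d_k\|^2),$$

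which is negative for large $k\in K$. Since $f(x_k)\le f_{\max}$, the test (3) holds with $\alpha=1$. □

**Theorem 3.1.** *Let $\{x_k\}$ be an infinite sequence generated by Algorithm 2.1 for which Assumptions A1–A6 hold. Then $\alpha_k=1$ and $\bar Ax_k=\bar b$ for all large $k$, the whole sequence converges to $x_*$, and*

$$\lim_{k\to\infty}\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}=0.$$

*Proof.* Consider the indices at which the iterate is the closest so far to $x_*$:

$$K=\{k\mid\|e_k\|\le\|e_j\|\ \text{ for all } j\le k\}.$$

The numbers $\|e_k\|$ are positive and have $0$ as a limit point. So $K$ is infinite and $\lim_{k\in K}x_k=x_*$. By Lemmas 3.2 and 3.3, every large $k\in K$ satisfies

$$\alpha_k=1,\qquad e_{k+1}=p_k,\qquad \bar Ae_{k+1}=0,\qquad\|e_{k+1}\|\le\|e_k\|.$$

The last inequality shows that $k+1\in K$. By induction, $K$ contains all large integers. Hence $x_k\to x_*$, and the displayed relations and the estimate $\|e_{k+1}\|=\|p_k\|=o(\|e_k\|)$ hold along the whole sequence. □

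This proves Theorem 3.2 of [1]. The quadratic rate comes from the same estimate.

**Theorem 3.2.** *Suppose that Assumptions A1–A3, A5 and A6 hold, that $G_k=\nabla^2f(x_k)\in\mathcal G$ for all $k$, and that $\nabla^2f$ is Lipschitz continuous near $x_*$. Then the conclusions of Theorem 3.1 hold and $\|x_{k+1}-x_*\|=O(\|x_k-x_*\|^2)$.*

*Proof.* Assumption A4 holds trivially, so Theorem 3.1 applies and $e_{k+1}=p_k$ for large $k$. By the Lipschitz condition, both terms on the right of (10) are $O(\|e_k\|^2)$. □

**Remark 1.** Theorem 3.2 corresponds to Theorem 3.3 of [1]. In the version cited here, that theorem does not list exactness of the subproblems among its hypotheses, although its proof relies on it. Exactness cannot simply be omitted. Take $f(x)=x^2/2$, $\Omega=[-2,2]$, $x_0=1$, $G_k=1$ and $d_k=-\eta x_k$. Then

$$Q_k(d_k)=(2\eta-\eta^2)Q_k(\bar d_k)\le\eta\, Q_k(\bar d_k),\qquad f(x_k+d_k)-f(x_k)=(1-\eta/2)g_kd_k\le\gamma g_kd_k.$$

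So $x_{k+1}=(1-\eta)x_k$, and the convergence is only linear.

**Remark 2.** Strict complementarity served only to pass from $g_*^Tp_k=0$ to $\bar Ap_k=0$. Without it, $p_k$ still belongs to the critical cone $C=\{v\mid\bar Av\le0,\ g_*^Tv=0\}$ for large $k\in K$. Suppose that A1, A3 and A6 hold, that the inequality in A5 holds on $C$, and that, as in [9],

$$\max\{v^T[\nabla^2f(x_k)-G_k]d_k\mid v\in C,\ \|v\|\le1\}=o(\|d_k\|).$$

Then (9) remains valid and its right-hand side is at most $\|p_k\|\,o(\|e_k\|)$, so again $\|p_k\|=o(\|e_k\|)$. The rest of the proof is unchanged. Thus the conclusions of Theorem 3.1 hold, with $\bar Ax_k=\bar b$ replaced by $g_*^T(x_k-x_*)=0$.

## 4 Conclusions

The superlinear convergence theorem of [1] follows from the analysis of one iteration. Because $\Omega$ has finitely many normal cones, the trial point lies on the optimal face. Inequality (5) then makes its error negligible in comparison with the current error, and this forces the line search to accept it. Convergence of the whole sequence is a consequence of these facts, and the nonmonotonicity of the line search needs no separate treatment.

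Our argument requires exact subproblems and starts from a stationary limit point, as does the theorem it proves. It does not replace the global results of [1, 2] for inexact directions. Those results remain the reason why limit points are stationary when this is not assumed.
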